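# A Counting Proof of the Regret Bound for Clear-Stay-Explore Probing

Claude

*Autonomous unpublished manuscript*

***Abstract*—An intrusion detection system probes K of N components per time slot, and an attacked component incurs cost until it is probed. Liu, Zhao, and Swami stated that their Clear-Stay-Explore (CSE) policy has regret $O(T^{2/3}S^{1/3}(T))$ against a genie that knows all attacks and switches at rate $S$. We give a short, self-contained proof for every $K<N$ by counting the slots in which the policy pays more than the genie. The policy's last epoch must have length $O(T)$, which is automatic when the epochs partition the horizon. If $t/S(t)$ is nondecreasing, the genie may also place its $S(T)$ switches freely. For positive costs that are not all equal, we further prove that the stated segment length and exploration period are order-optimal for CSE in each epoch.**

***Index Terms*—Intrusion detection, dynamic probing, switching regret, counting argument.**

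## I. Introduction

An intrusion detection system (IDS) for a large network can inspect only a few components at once. A compromised component that it overlooks stays compromised, so one poor decision can be paid for over many slots. This persistence separates the problem from the non-stochastic multi-armed bandit.

### A. Dynamic Probing against a Switching Genie

Liu, Zhao, and Swami [1] formulated this problem for arbitrary attack sequences and introduced the CSE policy. Their main result [1, Theorem 2] names an optimal segment length and exploration period, and states that these give regret $O(T^{2/3}S^{1/3}(T))$ against a genie with hardness constraint $S$.

Our proof rests on one observation. Call a slot *losing* if the policy pays more in it than the genie does. Consider a segment in which the genie does not switch, and set aside the slots used for clearing and exploring. Then every losing slot is soon followed by the policy settling on a new component, or by the end of the segment. The policy never settles on the same component twice in a segment, so these losing slots lie in $N+1$ short windows. A geometric sum completes the proof. There is no need to follow the future cost of a decision or to know anything about the genie's optimal strategy.

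Sec. III proves the bound for a genie that makes at most $S(t)$ switches by each time $t$. It also covers a genie with a total budget $S(T)$ when $t/S(t)$ is nondecreasing up to a constant factor. In both cases the last epoch must have length $O(T)$. Sec. IV proves that the parameters are order-optimal when the costs are positive and not all equal. It also shows that neither the condition on $t/S(t)$ nor the one on the last epoch can be dropped.

### B. Related Work

The policy, its parameters, and the tradeoff between detection delay and exploration overhead are due to [1]. That paper outlines a proof through two lemmas: a comparison of true and virtual switching times, and a regret bound for each epoch in terms of its true number of switches. The proofs are omitted there, and we know of no complete published proof. We assume neither lemma. The first reduces to one line below, and the count of losing slots replaces the second.

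Switching comparators for non-stochastic bandits were studied by Auer *et al.* [2]. Arora, Dekel, and Tewari [3, Theorem 5] obtained the same rate as here, up to a logarithmic factor, by running the randomized algorithm EXP3.S in batches. Their result requires losses with bounded memory, which the present costs lack. The step of writing off each segment that contains a switch appears in both [1] and [3, Sec. 4.3]. Charging errors to a bounded number of irreversible updates is familiar from mistake-bound learning [4]. A stochastic version of the probing problem is treated in [5].

## II. Problem Statement

There are $N$ components, initially healthy, with known costs $c_n\ge0$. For a set $X$, write $c(X)=\sum_{n\in X}c_n$. Each slot has three steps.

1. An arbitrary set of components is attacked and becomes abnormal.
2. The IDS probes $K<N$ components, learns which of them are abnormal, and makes them healthy.
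3. The IDS pays $c(X)$, where $X$ is the set of components that are still abnormal.

The genie faces the same attacks on its own copy of the network and knows them in advance. It *switches* whenever its probed set differs from that of the previous slot. The regret $R_S^\pi(T)$ of a policy $\pi$ is its total cost in slots $1,\dots,T$ minus the least total cost available to the genie.

Let $S\ge1$ be nondecreasing and sublinear. The hardness constraint is described in [1] both as a switching rate and as a total budget. We treat both forms.

- **Rate constraint.** The genie makes at most $S(t)$ switches by time $t$, for every $t\le T$.
- **Budget constraint.** The genie makes at most $S(T)$ switches, at any times. In this case we assume $t/S(t)=O(T/S(T))$ uniformly for $t\le T$.

The symbol $\Theta$ denotes a two-sided bound. Implied constants may depend on $N$, the costs, and the constants in the hypotheses. They do not depend on the horizon, the epoch, or the attacks.

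## III. Regret of the CSE Policy under a Hardness Constraint

### A. The Policy

Fix a set of *virtual switching times* whose number $V(t)$ up to time $t$ satisfies $V(t)+1=\Theta(S(t))$. Divide time into epochs so that epoch $k$, of length $T_k$, contains $s_k=2^{k-1}$ of them. Throughout epoch $k$ we have $s_k\le V(t)+1\le 2s_k$, and so

$$S(t)=\Theta(s_k)\quad\text{for every } t \text{ in epoch } k. \tag{1}$$

Let $m$ be the epoch containing $T$. When the epochs partition $\{1,\dots,T\}$, as in [1], epoch $m$ is cut at $T$ and keeps its nominal value $s_m=2^{m-1}$. Then $T_m\le T$. We need only $T_m=O(T)$. By (1), this also holds without cutting, and hence without knowledge of $T$, if $S(t)=\Theta(t^\alpha)$ for some $0<\alpha<1$.

Each epoch is divided into segments of length $L$, the last possibly shorter. In each segment the policy maintains a *held set* $H$, initially empty, and uses an exploration period $P$.

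- **Clear.** Probe in round-robin order for $\lceil N/K\rceil$ slots, so that every component is probed.
- **Stay.** While $|H|<K$, probe $H$ and use the other probes to continue the round robin over components outside $H$. *Admit* to $H$ each one found abnormal. Once $|H|=K$, probe $H$ in every slot not used for exploration.
- **Explore.** An exploration starts every $P$ slots after $H$ fills, unless the previous one is still running. It borrows the probe of a cheapest $h\in H$ and visits the components outside $H$ that cost strictly more than $h$, one per slot, costliest first. The first one found abnormal is *admitted* in place of $h$, which ends the exploration. If there is none, the probe returns to $h$.

For $K=1$ this is the policy of [1]. For $K>1$ it spells out the extension that [1] leaves to the reader.

### B. Counting the Losing Slots

*Theorem 1:* In epoch $k$, let CSE use

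$$L_k=\max\Big\{1,\big\lfloor (T_k/s_k)^{2/3}\big\rfloor\Big\},\qquad P_k=\big\lceil\sqrt{L_k}\,\big\rceil,$$

and suppose $T_m=O(T)$. Under either constraint of Sec. II and for every attack sequence, the number of losing slots up to time $T$ is $O(T^{2/3}S^{1/3}(T))$. Consequently,

$$R_S^{\mathrm{CSE}}(T)=O\big(T^{2/3}S^{1/3}(T)\big).$$

The following count is the core of the proof.

*Lemma 1:* A segment of at most $L$ slots in which the genie does not switch contains at most

$$N+NL/P+(N+1)(P+N)$$

losing slots.

*Proof:* Clearing uses at most $N$ slots and exploration at most $NL/P$. Let $t$ be any other losing slot. We claim that one of the slots $t,\dots,t+P+N-1$ contains an admission or ends the segment.

Let $H$ be the held set at the start of slot $t$, and let $X$ be the set for which the policy pays in that slot. These sets are disjoint. Since $t$ is losing, $X$ is nonempty, and its members stay abnormal until probed. If $|H|<K$, the round robin therefore makes an admission by slot $t+N$, unless the segment ends first.

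Now let $|H|=K$, and let $G$ be the genie's set. Every member of $X\cup H$ has been attacked since it was cleared in this segment. Those outside $G$ are thus abnormal for the genie. Since $t$ is losing,

$$c(X)>c\big((X\cup H)\setminus G\big),\qquad\text{that is,}\qquad c\big((X\cup H)\cap G\big)>c(H).$$

As $|G|=K$, the set $H$ cannot consist of $K$ costliest members of $X\cup H$. So some $n\in X$ costs more than a cheapest member of $H$. Unless the segment ends first, the next exploration starts by slot $t+P$, lasts fewer than $N$ slots, and admits $n$ or a component visited before $n$. This proves the claim.

A component leaves $H$ only as a cheapest member of a full $H$, and the least cost in a full $H$ never decreases. Hence no component is admitted twice, and there are at most $N$ admissions. By the claim, the remaining losing slots lie in at most $N+1$ windows of length $P+N$. ■

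*Proof of Theorem 1:* Put $x_k=(T_k/s_k)^{2/3}$, so that $x_k/2\le L_k\le 1+x_k$. Let $A_k$ be the number of the genie's switches in epoch $k$ up to time $T$. The segments containing these switches have at most $A_kL_k$ slots in total. There are at most $2T_k/L_k$ other segments, each with $O(\sqrt{L_k})$ losing slots by Lemma 1. The total number of losing slots is therefore at most

$$S(T)+\sum_{k\le m}A_kx_k+O\Big(\sum_{k\le m}T_k^{2/3}s_k^{1/3}\Big). \tag{2}$$

The first term is $O(T^{2/3}S^{1/3}(T))$ because $S(T)=O(T)$. The last has the same bound because $T_k=O(T)$ and the $s_k$ grow geometrically up to $s_m=\Theta(S(T))$.

Under the rate constraint, (1) gives $A_k=O(s_k)$. Hence $A_kx_k=O(T_k^{2/3}s_k^{1/3})$, and the middle term of (2) is absorbed by the last.

Under the budget constraint, let $t_k$ be the last slot of epoch $k$ up to time $T$. Then $T_k/s_k=O(t_k/S(t_k))=O(T/S(T))$. Since $\sum_kA_k\le S(T)$, the middle term is again $O(T^{2/3}S^{1/3}(T))$.

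Finally, a losing slot adds at most $\sum_nc_n$ to the regret, and any other slot adds at most zero. ■

The same count gives the equal-cost result [1, Theorem 3].

*Corollary 1:* Suppose all costs are equal and $T_m=O(T)$. Under either constraint, CSE with $L_k=\lceil\sqrt{T_k/s_k}\,\rceil$ has regret $O(\sqrt{TS(T)})$.

*Proof:* Explorations have nothing to visit and use no slots. We may thus take $P=1$ and omit the term $NL/P$ in Lemma 1, which leaves $O(1)$ losing slots per segment without a switch. Then (2) holds with $x_k=\sqrt{T_k/s_k}$ and last term $O(\sum_k\sqrt{T_ks_k})$. Its three terms are bounded as before. ■

## IV. Order Optimality of the Parameters

It remains to prove the assertion of [1, Theorem 2] that the parameters are optimal. We take this to mean optimal in order, within an epoch, among all parameter choices for CSE. No claim is made about other policies.

We isolate an epoch by making no attacks before it. By (1), a genie that has not yet switched has $\Omega(s_k)$ switches available in epoch $k$.

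*Theorem 2:* Suppose the costs are positive and not all equal. Run CSE on an epoch of $M$ slots with integer parameters $N\le L\le M$ and $P\ge1$, and put $Q=\min\{P,L\}$. If the genie may switch $s$ times, where $2\le s\le M$, then some attack sequence gives regret

$$\Omega\Big(\max\big\{M/Q,\ MQ/L,\ \min\{sL,M\}\big\}\Big). \tag{3}$$

In particular, the worst-case regret is $\Omega(M^{2/3}s^{1/3})$. When $s=o(M)$, this order is attained only if $L=\Theta((M/s)^{2/3})$ and $P=\Theta(\sqrt L)$.

*Proof:* Label the components so that $0<c_1\le\dots\le c_N$, and attack $1,\dots,K$ in every slot. In each segment the policy fills $H=\{1,\dots,K\}$ at some slot $f\le2N$ of the segment, unless the segment ends first. There are at least $M/(2L)$ full segments. We use three patterns of further attacks, all made after slot $f$.

*(i) No further attacks.* A genie on $\{1,\dots,K\}$ pays nothing. The policy pays at least $c_1$ when it clears component $N$, and at least $c_1$ in each exploration. Explorations start at most $P+N$ slots apart, so a full segment costs at least

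$$c_1\max\{1,(L-2N)/(P+N)\}=\Omega(L/Q).$$

The regret is $\Omega(M/Q)$. This proves (3) when $Q$ is bounded. We may therefore assume that $Q$, and hence $L$, exceeds a sufficiently large constant.

*(ii) Attack $N$ in every slot after $f$, in every segment.* A genie on $\{2,\dots,K\}\cup\{N\}$ pays $c_1$ per slot. After $f$, the policy pays at least $c_1$ per slot, since $K+1$ components are attacked. It pays $c_N$ per slot until its first exploration. A full segment thus contributes regret at least

$$(c_N-c_1)(Q-2N)-2Nc_1,$$

and an incomplete one at least $-2Nc_1$. The regret is $\Omega(MQ/L)$.

*(iii) Attack $N$ only in slot $f+1$, in $r=\min\{\lfloor s/2\rfloor,\lfloor M/L\rfloor\}$ full segments.* A genie on $\{1,\dots,K\}$ exchanges $1$ for $N$ in that slot and then returns, using two switches and paying $c_1$. The policy pays at least $c_1$ in every slot of the segment after $f$: first for $N$, and then for the component that $N$ displaces. The regret is at least $rc_1(L-2N-1)=\Omega(\min\{sL,M\})$.

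This proves (3). If $sL\ge M$, the regret is $\Omega(M)$. Otherwise the three terms in (3) have product $M^2s$, so the largest is at least $M^{2/3}s^{1/3}$. If all three are $O(M^{2/3}s^{1/3})$, each has exactly that order. This forces $L=\Theta((M/s)^{2/3})$ and $Q=\Theta(\sqrt L)$. When $s=o(M)$, it follows that eventually $Q<L$, so $Q=P$. ■

Pattern (iii) also shows that the two side conditions in Theorem 1 cannot be dropped. In both examples the costs are as in Theorem 2, and attacks occur in one epoch only.

*Remark 1 (the last epoch):* Let $S(t)=1+\log_2t$, with virtual switching times $2,4,8,\dots$ and uncut epochs that end at such times. If one epoch ends at time $\tau$, the next has length $2\tau^2-\tau$. For large $\tau$, its segments are longer than $\tau$. At horizon $T=2\tau$, pattern (iii) in its first segment gives regret at least $c_1(\tau-2N-1)=\Omega(T)$.

*Remark 2 (irregular budgets):* A sublinear $S$ can alternate between long plateaus and steep rises. It can thus have infinitely many epochs $k$ of length $M$ that end by time $2M$ and satisfy $s_k\le M^{1/4}$ and $S(3M)\ge M^{2/3}$. Such an epoch has $O(\sqrt M)$ segments. At horizon $T=3M$, a genie with an unrestricted budget $S(T)$ can follow pattern (iii) in all of its full segments, and the regret is $\Omega(T)$.

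## V. Conclusion

Under either constraint of Sec. II, and with a last epoch of length $O(T)$, the regret bound of Liu, Zhao, and Swami follows from one comparison of costs within a slot and the fact that CSE admits each component at most once per segment. For positive costs that are not all equal, three explicit attack patterns show that their parameters have the best order available to the policy in each epoch.
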